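\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem{ass}{A}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\BA}{\mathbb{A}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\mz}{\mathbf{z}}
\newcommand{\mq}{\mathbf{q}}
\newcommand{\mg}{\mathbf{g}}
\newcommand{\mc}{\mathbf{c}}
\newcommand{\mb}{\mathbf{b}}
\newcommand{\md}{\mathbf{d}}
\newcommand{\mr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{The critical forcing term of the inexact Newton method for distributed consensus optimization}
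\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networked agents that jointly minimize a sum of smooth strongly convex costs with condition number $\kappa$. The INDO method of Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c avoids Hessian inverses by solving each Newton system only up to a relative residual $\eta$, the forcing term. Its known convergence guarantee requires $\eta<1/\kappa$ and allows order $\kappa^2$ iterations, or more, per digit of accuracy. We determine the worst case behavior of optimally tuned INDO by matching upper and lower bounds. Every network has an explicit critical value $\eta_c\in(1/3,1/2]$. The number of iterations per digit is of order $\kappa$ for $\eta<\eta_c$ and of order $\kappa^2$ for $\eta_c<\eta<1$. More precisely, if the local Hessians vary by at most $\Delta$ and $m$ is the strong convexity constant, the two orders are $1+\Delta/m+\eta^2\kappa$ and $\kappa(1+\Delta/m)$. We also prove that a shorter dual step gives the faster rate for every $\eta<1$, with constants independent of the network. The upper bounds are global and do not require Lipschitz continuous Hessians.
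\end{abstract}

\begin{IEEEkeywords}
Inexact Newton, forcing term, proximal method of multipliers, distributed optimization, worst case complexity.
\end{IEEEkeywords}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{y\in\RR^n}\ \sum_{i=1}^N f_i(y),
\end{equation}
in which the convex cost $f_i$ is known only to node $i$ of a connected network, and nodes exchange vectors only with their neighbors. Such problems are common in estimation, control and learning \cite{Boyd}. In this section we assume $mI\preceq\nabla^2f_i\preceq MI$ with $m>0$, and we put $\kappa=M/m$.

Several second order methods converge linearly to the solution of \eqref{prob}, among them DQM \cite{DQM}, ESOM \cite{ESOM}, Newton tracking \cite{NT} and quasi-Newton tracking \cite{DPDM}. Each is tied to a particular approximation of the Newton direction. The INDO method of Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{INDO} instead accepts any direction that passes the residual test of Dembo, Eisenstat and Steihaug \cite{DES} with a forcing term $\eta$. This permits inner solvers that invert no matrix. The main result of \cite{INDO} is global linear convergence when the proximal parameter exceeds $4M(m+M)/m$ and $\eta\le\bar\eta$. For every choice of parameters, the formulas in that theorem and its proof give $\bar\eta<1/\kappa$ and a contraction factor above $1-1/(2\kappa^2)$. Thus loose solves, which motivate the method, are not covered on ill-conditioned problems.

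Later work admits large tolerances in other settings. DINAS \cite{DINAS} allows any $\eta<1$ for a penalized version of \eqref{prob}; for \eqref{prob} itself it is shown to converge, without a rate. D-ripALM \cite{DripALM} allows any relative tolerance below one and has an asymptotic linear rate under further conditions. Its test concerns the nonlinear subproblem and involves an auxiliary sequence. The Newton methods of \cite{Liu,Agafonov} exchange second order information between nodes. To our knowledge, neither the admissible range of $\eta$ in INDO nor its effect on the rate has been determined.

We answer both questions. Let $\Delta\le M-m$ bound the variation of each local Hessian, and let $\chi$ be the condition number of the network. Let $\cT^*$ be the worst case time constant of optimally tuned INDO, so that $1-1/\cT^*$ is its linear convergence factor. We find an explicit number $\eta_c=\eta_c(\chi)\in(1/3,1/2]$ such that, on each network,
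\begin{equation}\label{law}
\cT^*\ \asymp\
\begin{cases}
1+\Delta/m+\eta^2\kappa, & 0\le\eta<\eta_c,\\
\kappa\,(1+\Delta/m), & \eta_c<\eta<1.
\end{cases}
\end{equation}
Theorem \ref{Tmain} specifies how the constants depend on the network and on the distance of $\eta$ from $\eta_c$ and $1$. For the class considered in \cite{INDO}, where $\Delta=M-m$, the two orders are $\kappa$ and $\kappa^2$. So the guaranteed forcing term and the guaranteed rate both improve by a factor of order $\kappa$, simultaneously, and neither order can be improved further. We also show that shortening the dual step extends the first upper bound in \eqref{law} to every $\eta<1$. That bound needs strong convexity only of the average cost.

Some of our tools have a history. The distance estimate in Lemma \ref{L2} is the usual one for the proximal method of multipliers \cite{Rock,ESOM,INDO}. Small gain arguments were used for distributed optimization in \cite{DIGing}, and frequency domain arguments for relative gradient errors in \cite{Gannot}. The constant $1/3$ appears in sufficient conditions for the nonlinear inexact Uzawa method on linear saddle point systems, with errors measured in an energy norm \cite{BPV,HuZou}. Scaling the multiplier step is also familiar in that literature. The new difficulty here is that the Hessians vary and do not commute with the weight matrix. We show that the gradient increments are a controlled perturbation of a linear system that depends only on the network and the parameters. The gain of that system gives the exact threshold.

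Section II fixes notation and assumptions. Section III states the method and proves the convergence theorems, and Section IV counts inner iterations. Section V proves the lower bounds and \eqref{law}. Section VI concludes, and two longer proofs are placed in the Appendix.

\section{Preliminaries}

Bold letters stand for vectors $\mx=(x_1;\ldots;x_N)\in\RR^{nN}$ and blackboard letters for matrices acting on them. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\|\mx\|_{\BA}^2=\ip{\mx}{\BA\mx}$, and $\BA^\dagger$ is the pseudoinverse. We write $\mx=\bar\mx+\tilde\mx$, where $\bar\mx$ is the orthogonal projection of $\mx$ on the consensus subspace $\{x_1=\cdots=x_N\}$. For a sequence $\mz=(\mz^k)_{k\ge0}$ we put
$$\nn{\mz}^2=\sum_{k\ge0}\|\mz^k\|^2,\qquad \mz_+=(\mz^{k+1})_{k\ge0}.$$
The letter $C$ denotes an absolute constant whose value may change from line to line.

\begin{ass}\label{A1}
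The network is undirected and connected, and $N\ge2$. The weight matrix $W$ is symmetric and doubly stochastic. For $i\ne j$, $w_{ij}>0$ exactly when $i$ and $j$ are neighbors.
\end{ass}

The eigenvalues of $I-W$ are $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$, and $\chi=\lambda_N/\lambda_2$.

\begin{ass}\label{A2}
Each $f_i$ is of class $C^2$ and $mI\preceq\nabla^2f_i\preceq MI$, where $0\le m\le M$. The average $\frac1N\sum_if_i$ is $\mu$-strongly convex with $\mu>0$.
\end{ass}

\begin{ass}\label{A3}
For some $\Delta\in[0,M-m]$ and all $i,y,y'$, we have $\|\nabla^2f_i(y)-\nabla^2f_i(y')\|\le\Delta$.
\end{ass}

If $m>0$ one can take $\mu=m$. Assumption A\ref{A3} is no restriction, since $\Delta=M-m$ is always valid. For quadratic costs $\Delta=0$. Assumptions A\ref{A1}--A\ref{A3} are in force throughout.

Let $f(\mx)=\sum_if_i(x_i)$, and for a penalty parameter $\alpha>0$ let $\BS=\alpha(I-W)\otimes I$. Convexity and smoothness give the standard inequality
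\begin{equation}\label{coco}
\|\nabla f(\mx)-\nabla f(\mz)\|^2\le M\ip{\nabla f(\mx)-\nabla f(\mz)}{\mx-\mz}.
\end{equation}
Problem \eqref{prob} amounts to minimizing $f$ subject to $\BS\mx=0$. Its Augmented Lagrangian is
$$\mathcal L(\mx,\mq)=f(\mx)+\ip{\mq}{\mx}+\tfrac12\|\mx\|_{\BS}^2,\qquad \mq\in\operatorname{range}\BS .$$
If $y^*$ solves \eqref{prob}, the saddle point is $\mx^*=(y^*;\ldots;y^*)$, $\mq^*=-\nabla f(\mx^*)$. For a proximal parameter $\eps>0$ and an iterate $(\mx^k,\mq^k)$, set
$$\mg^k=\nabla f(\mx^k)+\mq^k+\BS\mx^k,\qquad \HH^k=\nabla^2f(\mx^k)+\BS+\eps\II .$$

\section{Convergence of the Inexact Newton Algorithm}

We include a factor $\theta$ in the dual step. The method of \cite{INDO} is the case $\theta=1$.

\medskip
\noindent{\bf INDO with dual factor $\theta$}

\noindent Input: $\mx^0\in\RR^{nN}$, $\mq^0=0$, $\alpha,\eps>0$, $\eta\in[0,1)$, $\theta\in(0,1]$. For $k=0,1,\ldots$:
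\begin{itemize}
\item[S1] Take any $\md^k$ whose residual $\mr^k=\HH^k\md^k+\mg^k$ satisfies $\|\mr^k\|\le\eta\|\mg^k\|$.
\item[S2] Set $\mx^{k+1}=\mx^k+\md^k$.
\item[S3] Set $\mq^{k+1}=\mq^k+\theta\,\BS\mx^{k+1}$.
\end{itemize}
\medskip

A sequence produced in this way is called a run. Variable forcing terms $\eta_k\le\eta$ are included.

Replace $f(\mx)$ by $f(\mx^*+\mx)-f(\mx^*)-\ip{\nabla f(\mx^*)}{\mx}$, and the iterates by $\mx^k-\mx^*$ and $\mq^k-\mq^*$. This changes neither $\mg^k$ nor $\HH^k$. In this section we therefore assume that $\mx^*=\mq^*=0$, $f(0)=0$, $\nabla f(0)=0$, and we allow any $\mq^0\in\operatorname{range}\BS$. The iterates are then the errors, and
\begin{equation}\label{fb}
0\le f(\mx)\le\ip{\nabla f(\mx)}{\mx},\qquad f(\bar\mx)\ge\tfrac\mu2\|\bar\mx\|^2 .
\end{equation}
Four lemmas lead to the first theorem. They use the vectors
$$\mc^k=\theta\,\BS\mx^k,\qquad \pp^k=\mg^k-\mc^k,\qquad \mb^k=\nabla f(\mx^{k+1})-\nabla f(\mx^k),$$
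and
\begin{equation}\label{u}
\uu^k=\pp^{k+1}+\eps\md^k .
\end{equation}
Note that $\bar\pp^k=\bar\mg^k$ is the consensus component of $\nabla f(\mx^k)$.

\begin{lemma}\label{L1}
Every run satisfies
\begin{align}
\pp^{k+1}-\pp^k&=\mb^k+\mc^{k+1}+(1-\theta)\BS\md^k,\label{dp}\\
\|\uu^k\|&\le\eta\|\mg^k\|+\Delta\|\md^k\|.\label{ub}
\end{align}
\end{lemma}

{\em Proof.} By S2 and S3,
$$\pp^{k+1}=\nabla f(\mx^{k+1})+\mq^k+\BS\mx^{k+1}=\mg^k+\mb^k+\BS\md^k.$$
Since $\mc^{k+1}=\mc^k+\theta\BS\md^k$, this gives \eqref{dp}. It also gives $\uu^k=\mr^k+\mb^k-\nabla^2f(\mx^k)\md^k$. Now \eqref{ub} follows from S1, A\ref{A3} and $\mb^k=\int_0^1\nabla^2f(\mx^k+t\md^k)\md^k\,dt$. $\Box$

To work with finite quantities we use {\em truncated runs}. Fix $K$ and keep the iterates of a run up to index $K$. For $k\ge K$, let $\mx^{k+1}$ minimize $\mathcal L(\mx,\mq^k)+\frac\eps2\|\mx-\mx^k\|^2$, and apply S3. Then $\uu^k=0$ for $k\ge K$. Hence $\nn{\uu}<\infty$, and \eqref{dp}--\eqref{ub} hold for all $k$.

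\begin{lemma}\label{L2}
Let $U_k=\eps\|\mx^k\|^2+\|\mq^k\|^2_{(\theta\BS)^\dagger}$. A truncated run satisfies
\begin{equation}\label{pass}
U_{k+1}+2\ip{\nabla f(\mx^{k+1})}{\mx^{k+1}}+\|\mx^{k+1}\|_{\BS}^2\le U_k+2\ip{\uu^k}{\mx^{k+1}}.
\end{equation}
In particular it is bounded, and $\nn{\tilde\mx}<\infty$.
\end{lemma}

{\em Proof.} Expanding the squares and using $\mq^{k+1}\in\operatorname{range}\BS$, we get
$$U_{k+1}-U_k\le2\ip{\eps\md^k+\mq^{k+1}}{\mx^{k+1}}-\theta\|\mx^{k+1}\|_{\BS}^2 .$$
Substitute $\eps\md^k+\mq^{k+1}=\uu^k-\nabla f(\mx^{k+1})-(1-\theta)\BS\mx^{k+1}$ and use $2-\theta\ge1$. The last claim follows by summing over $k\ge K$. $\Box$

\begin{lemma}\label{L3}
With $\mathcal L_0=\mathcal L(\mx^0,\mq^0)$, a truncated run satisfies
\begin{align}
\nn{\mb}^2&\le\frac M{2\eps}\left(\nn{\uu}^2+\|\pp^0\|^2+\eps\theta\|\mx^0\|_{\BS}^2\right),\label{Ea}\\
\nn{\pp_+}^2+\eps^2\nn{\md}^2&\le\nn{\uu}^2+2\eps\mathcal L_0+2\eps\theta\sum_{k\ge1}\|\mx^k\|_{\BS}^2,\label{Eb}\\
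\nn{\bar\mg_+}^2&\le\nn{\bar\uu}^2+2\eps f(\bar\mx^0)+2\eps\nn{\mb}\,\nn{\tilde\mx}.\label{Ec}
\end{align}
\end{lemma}

{\em Proof.} Put $\mz=\pp^{k+1}-\pp^k$. By \eqref{u} and \eqref{dp},
$$\|\pp^{k+1}\|^2-\|\pp^k\|^2=2\ip{\uu^k-\eps\md^k}{\mz}-\|\mz\|^2\le\|\uu^k\|^2-2\eps\ip{\md^k}{\mb^k+\mc^{k+1}}.$$
Here $2\ip{\md^k}{\mc^{k+1}}\ge\theta(\|\mx^{k+1}\|_{\BS}^2-\|\mx^k\|_{\BS}^2)$, and $\ip{\md^k}{\mb^k}\ge\|\mb^k\|^2/M$ by \eqref{coco}. Summation gives \eqref{Ea}.

Let $\Phi_k=f(\mx^k)+\ip{\mq^k}{\mx^k}+\frac{1-\theta}2\|\mx^k\|_{\BS}^2$. The convex function $f(\mx)+\ip{\mq^{k+1}}{\mx}+\frac{1-\theta}2\|\mx\|_{\BS}^2$ has gradient $\pp^{k+1}$ at $\mx^{k+1}$. Therefore
$$\ip{\pp^{k+1}}{\md^k}\ge\Phi_{k+1}-\Phi_k-\ip{\mc^{k+1}}{\mx^k}\ge\Phi_{k+1}-\Phi_k-\tfrac\theta2\left(\|\mx^k\|_{\BS}^2+\|\mx^{k+1}\|_{\BS}^2\right).$$
By Lemma \ref{L2}, $\ip{\mq^k}{\mx^k}=\ip{\mq^k}{\tilde\mx^k}\to0$, so $\liminf\Phi_k\ge0$. Also $\Phi_0+\frac\theta2\|\mx^0\|_{\BS}^2=\mathcal L_0$. Taking squared norms in \eqref{u} and summing gives \eqref{Eb}.

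Finally, let $\Psi_k=f(\mx^k)-\ip{\nabla f(\mx^k)}{\tilde\mx^k}$. Convexity gives $\Psi_0\le f(\bar\mx^0)$ and
$$\Psi_{k+1}-\Psi_k\le\ip{\nabla f(\mx^{k+1})}{\md^k-\tilde\md^k}-\ip{\mb^k}{\tilde\mx^k}=\ip{\bar\mg^{k+1}}{\bar\md^k}-\ip{\mb^k}{\tilde\mx^k}.$$
Again $\liminf\Psi_k\ge0$ by Lemma \ref{L2}. Taking squared norms in $\bar\uu^k=\bar\mg^{k+1}+\eps\bar\md^k$ and summing gives \eqref{Ec}. $\Box$

It remains to bound the components orthogonal to consensus. For $j\ge2$ define
$$\tau_j=\frac{\eps}{\theta\alpha\lambda_j},\qquad \nu=\frac1\theta-1,\qquad Q_j(\zeta)=1+\nu\zeta+\tau_j\zeta^2,$$
and put $\tau=\tau_2$ and $\tau'=\max\{1,\tau\}$. Let $\mathcal C=\{\zeta\in\mathbb C:|1-\zeta|=1\}$. On this circle $2\operatorname{Re}\zeta=|\zeta|^2$. The central quantity is the gain
\begin{equation}\label{Gamma}
\Gamma=\max_{j\ge2}\ \max_{\zeta\in\mathcal C}\ \frac{|1+\zeta/\theta|}{|Q_j(\zeta)|}.
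\end{equation}

\begin{lemma}\label{L4}
We have $\Gamma\ge1$. If $\tau\le6$ then $\Gamma\le23$, and if $\tau\le1$ then $\Gamma\le(2+\theta)/(2-\theta)$. A truncated run satisfies
$$\nn{\mc_+}\le\Gamma(a_u+a_b),\qquad \nn{\tilde\mg_+}\le\Gamma(a_u+\tau'a_b),$$
where $a_u=\nn{\tilde\uu}+\tau\|\mc^0\|$ and $a_b=\nn{\mb}+\|\pp^0\|+\|\BS\mx^0\|$.
\end{lemma}

{\em Proof.} If $|1-\zeta|\le1$ and $\zeta\neq0$, then $\operatorname{Re}\zeta\ge0$ and $\operatorname{Re}(1/\zeta)\ge1/2$. Hence $|Q_j(\zeta)/\zeta|\ge\nu+1/2$. As $Q_j(0)=1$, the polynomial $Q_j$ has no zero in this disc, and $\Gamma\ge1$. The upper bounds on $\Gamma$ follow from
$$\frac{1+\zeta/\theta}{Q_j(\zeta)}=1+\frac{1-\tau_j\zeta}{Q_j(\zeta)/\zeta},\qquad |1-\tau_j\zeta|\le|1-\tau_j|+\tau_j .$$

Project all vectors on the eigenspace of $\BS$ for $\alpha\lambda_j$. There $\eps\md^k=\tau_j(\mc^{k+1}-\mc^k)$ and $(1-\theta)\BS\md^k=\nu(\mc^{k+1}-\mc^k)$. Let $\hat\pp,\hat\mc,\hat\uu,\hat\mb$ be the power series in $z$, $|z|<1$, with coefficient sequences $\pp_+,\mc_+,\uu,\mb$. With $\zeta=1-z$, equations \eqref{u} and \eqref{dp} become
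$$\hat\pp+\tau_j\zeta\hat\mc=\uu',\qquad \zeta\hat\pp=\mb'+(1+\nu\zeta)\hat\mc,$$
where $\uu'=\hat\uu+\tau_j\mc^0$ and $\mb'=\hat\mb+\pp^0-(1-\theta)\BS\mx^0$. The solution is
$$\hat\mc=\frac{\zeta\uu'-\mb'}{Q_j(\zeta)},\qquad \hat\pp+\hat\mc=\frac{(1+\zeta/\theta)\uu'-(1-\tau_j\zeta)\mb'}{Q_j(\zeta)} .$$
On $\mathcal C$ we have $|1+\zeta/\theta|^2\ge1+|\zeta|^2$ and $|1-\tau_j\zeta|^2\le\tau'^2(1+|\zeta|^2)$. So the four rational multipliers are bounded there by $\Gamma$, $\Gamma$, $\Gamma$ and $\tau'\Gamma$, respectively. They have no poles in $|z|\le1$. Parseval's identity gives the bounds on each eigenspace, and Minkowski's inequality combines them. $\Box$

Put $\sigma=\sqrt{M/(2\eps)}$ and $\Lambda=\sqrt{1+2\tau\Gamma^2(1+\sigma)^2}$. We measure the error by
$$E_k=\|\pp^k\|^2+(1+\sigma)^{-2}\|\BS\mx^k\|^2+\eps f(\bar\mx^k).$$
By \eqref{fb} and the definition of $\pp^k$, this lies between two fixed positive multiples of $\|\mx^k\|^2+\|\mq^k\|^2$.

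\begin{te}\label{T1}
Suppose that $\theta\alpha\lambda_2\ge\max\{M,\eps/6\}$ and
$$\gamma:=1-\eta\,\Gamma(1+2\tau'\sigma)-\frac\Delta\eps\Lambda>0 .$$
Then every run satisfies
\begin{equation}\label{rate}
E_k\le T\left(1-\frac1T\right)^kE_0,\qquad k\ge0,
\end{equation}
with $T=C\gamma^{-2}(\theta^{-2}+\eps/\mu)$.
\end{te}

{\em Proof.} The first hypothesis gives $\tau\le6$ and $\tau\sigma^2\le1/2$, hence $\tau(1+\sigma)^2\le10$. So $\Gamma$ and $\Lambda$ are bounded by absolute constants. Moreover,
\begin{equation}\label{xc}
\eps\|\tilde\mx^k\|\le\tau\|\mc^k\|,\qquad \eps M\|\tilde\mx^k\|^2\le\eps\theta\|\mx^k\|_{\BS}^2\le\tau\|\mc^k\|^2 .
\end{equation}
Let $R=\sqrt{E_0}$. Then $\|\pp^0\|\le R$ and $\|\mc^0\|\le\|\BS\mx^0\|\le(1+\sigma)R$. Consequently $\tau\|\mc^0\|\le10R$ and $\tau\|\mc^0\|^2\le10R^2$. With $\Psi_0\le f(\bar\mx^0)$ as in Lemma \ref{L3}, we also obtain
$$\eps\mathcal L_0=\eps\Psi_0+\eps\ip{\pp^0}{\tilde\mx^0}+\eps(\theta-\tfrac12)\|\mx^0\|_{\BS}^2\le CR^2 .$$

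Consider a truncated run and write $a=\nn{\uu}$. By \eqref{Ea}, $\nn{\mb}\le\sigma(a+CR)$. Lemma \ref{L4} then gives
\begin{align}
\nn{\mc}&\le\Gamma(1+\sigma)(a+CR),\label{cb}\\
\nn{\tilde\mg_+}&\le\Gamma\left(\nn{\tilde\uu}+\tau'\sigma a\right)+C(1+\sigma)R.\label{gt}
\end{align}
Inserting \eqref{xc}, \eqref{cb} and the bound on $\nn{\mb}$ in \eqref{Eb} and \eqref{Ec}, we get
\begin{align}
\nn{\pp}^2+\eps^2\nn{\md}^2&\le\Lambda^2(a+CR)^2,\label{pb}\\
\nn{\bar\mg_+}&\le\left(\nn{\bar\uu}^2+2\tau\Gamma\sigma(1+\sigma)a^2\right)^{1/2}+CR.\label{gb}
\end{align}
Since $\nn{\bar\uu}^2+\nn{\tilde\uu}^2=a^2$ and $\Gamma\ge1$, the squares of the leading terms in \eqref{gt} and \eqref{gb} add up to at most
$$\Gamma^2\left(1+2\tau'\sigma+\tau'^2\sigma^2+2\tau\sigma(1+\sigma)\right)a^2\le\Gamma^2(1+2\tau'\sigma)^2a^2 .$$
Together with $\|\mg^0\|\le2(1+\sigma)R$, this yields $\nn{\mg}\le\Gamma(1+2\tau'\sigma)(a+CR)$. Now \eqref{ub} and \eqref{pb} imply
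$$a\le\eta\nn{\mg}+\Delta\nn{\md}\le(1-\gamma)(a+CR).$$
As $a$ is finite, $a\le CR/\gamma$.

Next, smoothness and \eqref{fb} give
$$f(\bar\mx^k)\le\Psi_k+\tfrac M2\|\tilde\mx^k\|^2,\qquad \Psi_k\le\ip{\pp^k}{\bar\mx^k}\le\frac{\|\pp^k\|^2}\mu+\frac12f(\bar\mx^k).$$
By \eqref{xc}, therefore, $\eps f(\bar\mx^k)\le(2\eps/\mu)\|\pp^k\|^2+\tau\|\mc^k\|^2$. Using \eqref{cb} and \eqref{pb},
$$\sum_{k\ge0}E_k\le\left(1+\frac{2\eps}\mu\right)\nn{\pp}^2+\frac{\theta^{-2}+10}{(1+\sigma)^2}\nn{\mc}^2\le TE_0 .$$
The truncation index was arbitrary, so $\sum_kE_k\le TE_0$ also holds for the original run. Any iterate can serve as a starting point. Hence the tails $J_k=\sum_{j\ge k}E_j$ satisfy $J_k\le TE_k$, and $J_{k+1}=J_k-E_k\le(1-1/T)J_k$. This proves \eqref{rate}. $\Box$

The following proposition turns the theorem into parameter rules.

\begin{prop}\label{P1}
For $\beta\in(0,1]$ let $\eps=\mu+10^4\beta^{-2}(\Delta+\eta^2M)$.
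\begin{itemize}
\item[(a)] If $\theta\ge\beta$, $\theta\alpha\lambda_2\ge\max\{M,\eps/6\}$, $\Gamma\le3$ and $\eta\Gamma\le1-\beta$, then \eqref{rate} holds with
\begin{equation}\label{Tb}
T\le\frac C{\beta^4}\left(1+\frac{\Delta+\eta^2M}\mu\right).
\end{equation}
\item[(b)] For $\eta\le1/6$, these conditions hold with $\theta=1$, $\beta=1/2$ and $\alpha\lambda_2=M+\eps$.
\item[(c)] For every $\eta<1$, they hold with $\theta=\beta=(1-\eta)/2$ and $\theta\alpha\lambda_2=M+\eps$.
\end{itemize}
\end{prop}

{\em Proof.} In (a) we have $2\eta\Gamma\tau'\sigma\le36\eta\sigma\le0.26\beta$. Also $\Lambda<14$, so $\Delta\Lambda/\eps\le0.01\beta$. Thus $\gamma\ge\beta/2$, and Theorem \ref{T1} applies. In (b) and (c) we have $\tau\le1$, so $\Gamma\le(2+\theta)/(2-\theta)\le3$. This settles (b). In (c), $\eta=1-2\theta$ and $(1-2\theta)(2+\theta)\le(1-\theta)(2-\theta)$. $\Box$

Theorem \ref{T1} concerns large penalties. The next result, proved in the Appendix, applies to every $\alpha>0$.

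\begin{te}\label{T2}
Let $\theta=1$ and $m>0$. Put $s=\alpha\lambda_N$, $h=\min\{s/m^2,1/(2m)\}$ and $B=1+s(m+\eps)/m^2$. Suppose that
$$\gamma:=1-\left(\eta+\frac\Delta\eps\right)\sqrt{1+2\eps h}-\eta\sqrt{sh}>0 .$$
Then \eqref{rate} holds for $E'_k=\|\mg^k\|^2+\eps f(\mx^k)+mU_k$ in place of $E_k$, with
$$T=\frac{CB^2}{\gamma^2}\left(1+\frac\eps m+\frac M{\alpha\lambda_2}\right).$$
\end{te}

If $\eps>4M(m+M)/m$, then $(\Delta/\eps)^2(1+2\eps h)<1/64+1/4$. So Theorem \ref{T2} gives an explicit positive forcing bound for every pair $(\alpha,\eps)$ admitted in \cite{INDO}.

\section{Distributed computation of the Newton direction}

The results above hold for any solver in S1, including the Jacobi overrelaxation used in \cite{INDO}. To count communications we use the Chebyshev iteration \cite{Saad}. Suppose that a symmetric positive definite matrix has its spectrum in a known interval whose endpoints have ratio $\kappa_H$. Then $\ell$ Chebyshev steps from zero leave a relative residual of at most $2\exp(-2\ell/\sqrt{\kappa_H})$.

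The spectrum of $\HH^k$ lies in $[\eps,\eps+M+\alpha\lambda_N]$. Hence
\begin{equation}\label{ell}
\ell=\left\lceil\tfrac12\sqrt{\kappa_H}\,\ln(2/\eta)\right\rceil,\qquad \kappa_H=1+(M+\alpha\lambda_N)/\eps,
\end{equation}
steps suffice for S1, and no online test is needed. Each step costs a node one local Hessian-vector product and one exchange of a vector with its neighbors.

\begin{prop}\label{P2}
Let $\theta=1$.
\begin{itemize}
\item[(a)] For $\eta=1/5$ and $\eps=\alpha\lambda_2=32M$, \eqref{rate} holds with $T\le CM/\mu$, and $\ell\le C\sqrt\chi$.
\item[(b)] For $\eta^2=(\mu+\Delta)/(72M)$ and the parameters of Proposition \ref{P1}(b), \eqref{rate} holds with $T\le C(1+\Delta/\mu)$, and
$$T\ell\le C\sqrt{\chi\,\frac M\mu\left(1+\frac\Delta\mu\right)}\ \ln\frac{2M}\mu .$$
\end{itemize}
\end{prop}

{\em Proof.} In (a), $\tau=1$, $\Gamma\le3$, $\sigma=1/8$ and $\Lambda<5$. So $\gamma\ge1-3/4-5/32=3/32$, while $\kappa_H\le\chi+2$. In (b), $\mu+\Delta\le2M$ gives $\eta\le1/6$, so \eqref{Tb} applies. Since $\eps\ge\mu+\Delta$, we have $\kappa_H=(1+\chi)(1+M/\eps)\le C\chi M/(\mu+\Delta)$. Now use \eqref{ell}. $\Box$

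Optimal first order methods use order $\sqrt\kappa$ gradient evaluations and $\sqrt{\kappa\chi}$ communication rounds per digit \cite{Scaman,Kovalev}. We do not improve on that communication bound. When $\Delta=O(m)$, part (b) matches it up to a logarithm, while gradients and Hessians are evaluated at only $O(1)$ points per digit.

\section{Performance analysis: lower bounds and the critical forcing term}

In this section $\theta=1$ and $\mu=m>0$. We write
$$\kappa=\frac Mm,\qquad D=1+\frac\Delta m,\qquad \omega=\frac{\min_i(1-w_{ii})}{\lambda_N}\in(0,1].$$
By Gershgorin's theorem, $\omega\ge1/2$ when the diagonal weights are equal.

Fix $W,m,M,\Delta$ and $\eta$. Let $\rho(\alpha,\eps)$ be the supremum of $\limsup_k\|\mx^k-\mx^*\|^{1/k}$ over all dimensions $n$, all costs satisfying A\ref{A2}--A\ref{A3}, and all runs with $\mq^0=0$. Define
$$\cT(\alpha,\eps)=\frac1{1-\rho(\alpha,\eps)},\qquad \cT^*=\inf_{\alpha,\eps>0}\cT(\alpha,\eps),$$
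with $\cT=\infty$ when $\rho\ge1$. We always have $\cT\ge1$, and a bound \eqref{rate} valid on the whole class implies $\cT\le2T$. All examples below have Lipschitz continuous Hessians, as assumed in \cite{INDO}.

\subsection{The critical value}

For $\tau>0$ let $\varphi(\tau)=\min_{\zeta\in\mathcal C}|1+\tau\zeta^2|/|1+\zeta|$. By \eqref{Gamma}, $1/\Gamma=\min_{j\ge2}\varphi(\tau_j)$.

\begin{lemma}\label{L5}
With $v=\sqrt{1+4/\tau}$,
$$\varphi(\tau)=\begin{cases}(1+4\tau)/3,&\tau\le1/20,\\ \sqrt{2(v-1)}/(v+1),&\tau\ge1/20.\end{cases}$$
The minimum is attained at a point with $0<|\zeta|^2\le1/\tau$. The function $\varphi$ increases from $1/3$ to $1/2$ on $(0,1/2]$ and decreases on $[1/2,\infty)$, and $\varphi(6)<1/3$.
\end{lemma}

{\em Proof.} On $\mathcal C$, $t=|\zeta|^2$ ranges over $[0,4]$, and $\zeta^2=-t(1-\zeta)$. With $r=1+2t\in[1,9]$,
$$\frac{|1+\tau\zeta^2|^2}{|1+\zeta|^2}=\frac{(1-\tau t)^2+\tau t^2}{1+2t}=\frac{1+\tau}4\left(\tau r+\frac{4+\tau}r\right)-\frac{\tau(3+\tau)}2 .$$
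The minimizer is $r=\min\{v,9\}$, so $0<t\le(v-1)/2\le1/\tau$. Substituting it, with $\tau=4/(v^2-1)$, gives the formula. The function $2(v-1)/(v+1)^2$ increases for $v<3$ and decreases for $v>3$, and $v=3$ corresponds to $\tau=1/2$. It is below $1/9$ for $v<8-\sqrt{45}$, and $\sqrt{5/3}<1.291<8-\sqrt{45}$. $\Box$

It follows that $1/\Gamma=\min\{\varphi(\tau),\varphi(\tau/\chi)\}$, where $\tau=\eps/(\alpha\lambda_2)$. We define the {\em critical forcing term}
\begin{equation}\label{etac}
\eta_c=\max_{\tau>0}\ \min\{\varphi(\tau),\varphi(\tau/\chi)\}.
\end{equation}
By Lemma \ref{L5}, the maximum is attained at some $\tau_c\in[1/2,6]$. The choice $\zeta=2$ shows that $\varphi(\tau)\le(1+4\tau)/3$ for all $\tau$. Therefore
$$\frac13<\eta_c\le\min\left\{\frac12,\ \frac13+\frac8\chi\right\}.$$
For example, $\eta_c=1/2$ when $\chi=1$, and $\eta_c=2/5$ when $\chi=64$.

\subsection{Slow and nonconvergent runs}

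Most of our examples come from the following construction.

\begin{lemma}\label{L6}
Let $\BA$ be real, symmetric and block diagonal, with spectrum in $[m,M]$. For $\zeta\in\mathbb C\setminus\{0,1\}$ and $0\ne\bxi\in\mathbb C^{nN}$ put
$$\mr=(\BA+\eps\zeta\II+\BS/\zeta)\bxi,\qquad \mg=(\BA+\BS+\BS/\zeta)\bxi .$$
If $\|\mr\|\le\eta|1-\zeta|\,\|\mg\|$, then $\rho(\alpha,\eps)\ge1/|1-\zeta|$.
\end{lemma}

{\em Proof.} Identify $\mathbb C^n$ with $\RR^{2n}$ and take $f(\mx)=\frac12\ip{\mx}{\BA\mx}+\ip{\BS\bxi/\zeta}{\mx}$. The linear term vanishes on the consensus subspace, so $\mx^*=0$. Let $z=1-\zeta$, $\mx^k=z^{-k}\bxi$ and $\mq^k=\BS(\mx^k-\bxi)/\zeta$. Then $\mq^0=0$ and $\md^k=\zeta\mx^{k+1}$, so S3 holds. Substitution gives $\mg^k=z^{-k}\mg$ and $\mr^k=z^{-k-1}\mr$, so S1 holds too. $\Box$

\begin{lemma}\label{L7}
If $\cT=\cT(\alpha,\eps)$ is finite, then
$$\cT\ge\frac{m+\eps}m\ge\frac D2,\qquad \cT\ge\frac M{4\alpha\lambda_2}.$$
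\end{lemma}

{\em Proof.} We use exact steps. With identical scalar costs and a consensus starting point, $\mq^k=0$ and every node follows $y\mapsto y-f_1'(y)/(f_1''(y)+\eps)$. For $f_1(y)=my^2/2$ the factor is $\eps/(m+\eps)$, which gives the first inequality.

If the second inequality fails, then $m+2\eps<\Delta$. Choose a smooth even $\psi:\RR\to[0,\Delta]$, supported in $[-1,1]$, with $\int_0^1\psi=m+2\eps$. Let $f_1''=m+\psi$ and $f_1'(0)=0$. Then $f_1'(\pm1)=\pm2(m+\eps)$ and $f_1''(\pm1)=m$. The iteration cycles between $1$ and $-1$, contradicting $\cT<\infty$.

For the last inequality we may assume $s:=\alpha\lambda_2\le M$. Apply Lemma \ref{L6} with $\BA=M\II$, $\BS\bxi=s\bxi$ and $\eps\zeta^2+M\zeta+s=0$, so that $\mr=0$. If the roots are real, one of them lies in $[-2s/M,0)$. Otherwise $\eps>M^2/(4s)$ and $|1-\zeta|^2=1+(M+s)/\eps\le1+8s/M$. In both cases $\rho\ge1-4s/M$. $\Box$

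\begin{lemma}\label{L8}
Suppose that $\varphi(\tau_j)\le\eta-\beta$ for some $j\ge2$ and $\beta>0$. Then
$$\cT(\alpha,\eps)\ge\frac{\beta^2}{16}\,\frac{\lambda_j}{\lambda_2}\,\kappa D .$$
\end{lemma}

{\em Proof.} Assume $\cT<\infty$ and put $s=\alpha\lambda_j$. In Lemma \ref{L6} take $\BA=m\II$, a unit vector $\bxi$ with $\BS\bxi=s\bxi$, and the minimizer $\zeta\in\mathcal C$ from Lemma \ref{L5} for $\tau_j=\eps/s$. Then
$$\|\mr\|\le m+\varphi(\tau_j)\,s|1+1/\zeta|,\qquad \|\mg\|\ge s|1+1/\zeta| .$$
Since $\rho<1$, we must have $\|\mr\|>\eta\|\mg\|$, and hence $m>\beta s|1+1/\zeta|$. Now $|1+1/\zeta|^2=2+|\zeta|^{-2}\ge2+\eps/s$. Thus $m^2>\beta^2(2s^2+\eps s)$. As $\beta<1$, this implies $s(m+\eps)<2m^2/\beta^2$. By Lemma \ref{L7},
$$\cT\ge\frac{\lambda_j}{\lambda_2}\frac M{4s}\ge\frac{\lambda_j}{\lambda_2}\frac{\beta^2M(m+\eps)}{8m^2}\ge\frac{\beta^2}{16}\frac{\lambda_j}{\lambda_2}\kappa D.\quad\Box$$

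The last lower bound shows that even subcritical residuals slow the method on quadratic costs. Its proof, given in the Appendix, uses Hessians that differ from node to node.

\begin{lemma}\label{L9}
For all $\alpha,\eps>0$ we have $\cT(\alpha,\eps)\ge10^{-4}\,\omega\,\eta^2\kappa$.
\end{lemma}

\subsection{The worst case time constant}

We can now prove the main result.

\begin{te}\label{Tmain}
Let $W$ satisfy A\ref{A1}, let $0<m\le M$ and $0\le\Delta\le M-m$, and let $\eta_c$ be given by \eqref{etac}.
\begin{itemize}
\item[(a)] If $0\le\eta<\eta_c$, then
$$\frac1C\left(D+\omega\eta^2\kappa\right)\le\cT^*\le\frac C{(\eta_c-\eta)^4}\left(D+\eta^2\kappa\right).$$
\item[(b)] If $\eta_c<\eta<1$, then
$$\frac{(\eta-\eta_c)^2}{16}\,\kappa D\le\cT^*\le\frac C{(1-\eta)^4}\,\chi\kappa D .$$
If $\eta>1/2$, then also $\cT^*\ge\frac1{16}(\eta-\frac12)^2\chi\kappa D$.
\end{itemize}
\end{te}

{\em Proof.} (a) The lower bound combines Lemmas \ref{L7} and \ref{L9}. For $\eta\le1/6$ the upper bound follows from Proposition \ref{P1}(b). For $\eta>1/6$, take $\beta=\eta_c-\eta$, $\eps$ as in that proposition, and $\alpha\lambda_2=\eps/\tau_c$. Then $\alpha\lambda_2\ge\eps/6\ge M$, $\Gamma=1/\eta_c<3$ and $\eta\Gamma\le1-\beta$. So Proposition \ref{P1}(a) applies.

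(b) For any $(\alpha,\eps)$, definition \eqref{etac} gives $\varphi(\tau_j)\le\eta_c$ for $j=2$ or $j=N$. Apply Lemma \ref{L8} with $\beta=\eta-\eta_c$. If $\eta>1/2$, apply it also with $j=N$ and $\beta=\eta-1/2$.

For the upper bound let $\delta=1-\eta$, and use Theorem \ref{T2} with
$$\eps=\frac{4(m+\Delta)}\delta,\qquad \alpha\lambda_N=\frac{\delta m^2}{8\eps}.$$
Then $\Delta/\eps\le\delta/4$, $\sqrt{1+2\eps h}\le1+\delta/8$, $\sqrt{sh}\le\delta/8$ and $B\le2$. Hence $\gamma\ge\delta/2$. Finally, $\eps/m=4D/\delta$ and $M/(\alpha\lambda_2)=32\chi\kappa D/\delta^2$. $\Box$

For the full class of costs we have $D=\kappa$. Theorem \ref{Tmain} then gives $\cT^*\asymp\kappa$ for each fixed $\eta<1/3$ and $\cT^*\asymp\chi\kappa^2$ for each fixed $\eta\in(1/2,1)$, with constants uniform over all networks. On a given network, the exponent of $\kappa$ changes from one to two exactly at $\eta_c$.

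The runs that prove $\cT\ge D/2$ stay in the consensus subspace, so they are valid for every dual factor $\theta$. Thus Proposition \ref{P1}(c) has the optimal order in $\kappa$ on the full class, for every $\eta<1$. Its range of forcing terms is also the largest possible, because for $\eta\ge1$ the test in S1 accepts $\md^k=0$.

\section{Conclusions}

The worst case time constant of optimally tuned INDO is of order $1+\Delta/m+\eta^2\kappa$ below an explicit critical forcing term in $(1/3,1/2]$, and of order $\kappa(1+\Delta/m)$ above it. A shorter dual step extends the first upper bound to all forcing terms below one. The rates are R-linear. The lower bounds concern constant parameters and all residuals allowed by the forcing test, so a particular inner solver may perform better. We have not determined the order at $\eta=\eta_c$, the sharp dependence on $\chi$ for $\eta_c<\eta\le1/2$, or whether the factor $\omega$ can be removed.

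\section*{Appendix}

{\bf Proof of Theorem \ref{T2}.} Consider a truncated run, normalized as in Section III. Put
$$R^2=BE'_0,\qquad X=\nn{\uu}+2R,\qquad Y=\sum_{k\ge1}\ip{\nabla f(\mx^k)}{\mx^k}\ge m\nn{\mx_+}^2 .$$
By \eqref{pass}, $Y$ is finite and
$$2Y+\sum_{k\ge1}\|\mx^k\|_{\BS}^2\le U_0+2\nn{\uu}\,\nn{\mx_+}.$$
The last term is at most $Y+\nn{\uu}^2/m$, and also at most $2Y+\nn{\uu}^2/(2m)$. Using $mU_0\le R^2$ and $\|\mx\|_{\BS}^2\le s\|\mx\|^2$, we obtain
$$Y\le X^2/m,\qquad \sum_{k\ge1}\|\mx^k\|_{\BS}^2\le hX^2,\qquad \nn{\mc_+}^2\le shX^2 .$$
Since $\|\mq^0\|\le\sqrt s\,\|\mq^0\|_{\BS^\dagger}$ and $\max\{\sqrt{\eps s},s\}\le mB$,
$$\eps\mathcal L_0\le\eps f(\mx^0)+\tfrac12(\sqrt{\eps s}+s)U_0\le R^2 .$$
So \eqref{Eb} gives $\nn{\pp_+}^2+\eps^2\nn{\md}^2\le(1+2\eps h)X^2$. By \eqref{ub},
$$\nn{\uu}\le\eta\left(\|\mg^0\|+\nn{\pp_+}+\nn{\mc_+}\right)+\Delta\nn{\md}\le R+(1-\gamma)X,$$
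and hence $X\le3R/\gamma$.

We now sum the terms of $E'_k$. Both $\nn{\pp_+}^2$ and $\nn{\mg_+}^2$ are at most $CBX^2$. By \eqref{fb},
$$\eps\sum_{k\ge1}\left(f(\mx^k)+m\|\mx^k\|^2\right)\le2\eps Y\le\frac{2\eps}mX^2 .$$
From $\mq^k=\pp^k-\nabla f(\mx^k)$ and \eqref{coco},
$$m\sum_{k\ge1}\|\mq^k\|_{\BS^\dagger}^2\le\frac{2m}{\alpha\lambda_2}\left(\nn{\pp_+}^2+MY\right)\le\frac{CBM}{\alpha\lambda_2}X^2 .$$
Thus $\sum_kE'_k\le TE'_0$. The argument with tail sums in Theorem \ref{T1} completes the proof. $\Box$

\medskip
{\bf Proof of Lemma \ref{L9}.} Assume $\eta>0$, and put
$$\Sigma=\alpha(I-W),\quad s=\min_i\Sigma_{ii}=\omega\|\Sigma\|,\quad a=\eta/34,\quad h=a^2s,\quad M_0=M/4 .$$
Since $\Sigma\succeq\alpha\lambda_2(I-\frac1N\mathbf 1\mathbf 1^T)$, we have $s\ge\alpha\lambda_2/2$. If $m>h$, Lemma \ref{L7} gives $\cT\ge a^2\kappa/8$. If $m+\eps>\omega a^2M_0$, it gives $\cT\ge\omega a^2\kappa/4$. Either bound implies the claim. We therefore assume
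\begin{equation}\label{rem}
m\le h,\qquad m+\eps\le\omega a^2M_0,
\end{equation}
and show that $\cT=\infty$.

Let $v_i=\sqrt{h/\Sigma_{ii}}\le a$ and $V=\operatorname{diag}(v_1,\ldots,v_N)$. Take local variables $(t,y)\in\RR\times\RR^N$. Let the $i$th block of $\BA$ be the Hessian of
$$\frac m2\left(t^2+\|y\|^2\right)+\frac{M_0}2\|y-tv_ie_i\|^2,$$
where $e_i$ is the $i$th unit vector. Its spectrum lies in $[m,m+2M_0]\subset[m,M]$.

Choose $\zeta\in\mathcal C$ with $|\zeta|^2=\min\{1,h/\eps\}$, and set
$$G=\left(I+\frac{\Sigma}{M_0\zeta}\right)^{-1},\qquad Z=GV,\qquad \vartheta=\frac{\|\Sigma\|}{M_0|\zeta|}=\frac h{\omega a^2M_0|\zeta|}.$$
As $\operatorname{Re}(1/\zeta)>0$, we have $\|G\|\le1$, $\|G-I\|\le\vartheta$ and $\|G^{-1}\|\le1+\vartheta$. Let the $i$th block of $\bxi$ have $t=1$ and $y$ equal to the $i$th row of $Z$.

Write $[\,\cdot\,]$ for the Euclidean or Frobenius norm divided by $\sqrt N$. With $\mr$ and $\mg$ as in Lemma \ref{L6}, put $X=[\Sigma Z]$ and $J=[\mg-\mr]$. The vector $\mg-\mr=(\BS-\eps\zeta\II)\bxi$ has $t$-entries $-\eps\zeta$ and $y$-part $\Sigma Z-\eps\zeta Z$. Since $[Z]\le a\le1$,
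\begin{equation}\label{XJ}
\eps|\zeta|\le J,\qquad X\le2J .
\end{equation}
The diagonal entries of $\Sigma V=G^{-1}\Sigma Z$ are at least $\sqrt{hs}=h/a$. Therefore
\begin{equation}\label{Xl}
aX\ge h/(1+\vartheta).
\end{equation}
The identity $M_0(Z-V)=-\Sigma Z/\zeta$ shows that the $y$-part of $\mr$ is $(m+\eps\zeta)Z$. It also shows that the vector $r$ of $t$-entries of $\mr$ is given by
$$r_i=m+\eps\zeta+v_i(\Sigma Z)_{ii}/\zeta=m+\eps\zeta+v_i^2(\Sigma G)_{ii}/\zeta .$$
We claim that $m\le2aX$ and $[r]\le6aX$.

Suppose first that $h\le\eps$. By \eqref{rem}, $\vartheta/|\zeta|=\eps/(\omega a^2M_0)\le1$. So $\vartheta\le1$, and \eqref{Xl} gives $m\le h\le2aX$. Further, $\eps\zeta+h/\zeta=2\eps\operatorname{Re}\zeta=h$. Since $\Sigma(G-I)=\Sigma^{1/2}(G-I)\Sigma^{1/2}$,
$$\left|v_i^2(\Sigma G)_{ii}-h\right|\le v_i^2\,\Sigma_{ii}\,\vartheta\le h|\zeta| .$$
Hence $|r_i|\le m+2h\le6aX$.

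Suppose next that $h>\eps$. Then $|\zeta|=1$, and \eqref{rem} and \eqref{Xl} give
$$2aX\ge\min\{h,\omega a^2M_0\}\ge\max\{m,\eps\}.$$
Hence $[r]\le m+\eps+aX\le5aX$. This proves the claim.

By the claim and \eqref{XJ},
$$[\mr]\le[r]+m+a\eps|\zeta|\le8aX+aJ\le17aJ=\eta J/2 .$$
Also $[\mg]\ge J-[\mr]\ge J/2$. Thus $\|\mr\|\le\eta\|\mg\|$, and Lemma \ref{L6} gives $\rho\ge1$. $\Box$

\begin{thebibliography}{99}

\bibitem{Agafonov} Agafonov, A., Novitskii, A., Rogozin, A., Sokolov, Y., Kamzolov, D., Dyakonov, A., Tak\'a\v{c}, M., Gasnikov, A., Decentralized inexact cubic Newton method with consensus procedure, arXiv:2605.21169, (2026).

\bibitem{Boyd} Boyd, S., Parikh, N., Chu, E., Peleato, B., Eckstein, J., Distributed optimization and statistical learning via the alternating direction method of multipliers, Foundations and Trends in Machine Learning, 3(1), (2011), pp. 1--122.

\bibitem{BPV} Bramble, J. H., Pasciak, J. E., Vassilev, A. T., Analysis of the inexact Uzawa algorithm for saddle point problems, SIAM Journal on Numerical Analysis, 34(3), (1997), pp. 1072--1092.

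\bibitem{DES} Dembo, R. S., Eisenstat, S. C., Steihaug, T., Inexact Newton methods, SIAM Journal on Numerical Analysis, 19(2), (1982), pp. 400--408.

\bibitem{Gannot} Gannot, O., A frequency-domain analysis of inexact gradient methods, arXiv:1912.13494.

\bibitem{HuZou} Hu, Q., Zou, J., Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems, Numerische Mathematik, 93, (2002), pp. 333--359.

\bibitem{INDO} Jakoveti\'c, D., Kreji\'c, N., Krklec Jerinki\'c, N., A Hessian inversion-free exact second order method for distributed consensus optimization, arXiv:2204.02690, (2022).

\bibitem{DINAS} Jakoveti\'c, D., Kreji\'c, N., Malaspina, G., Distributed inexact Newton method with adaptive step sizes, arXiv:2305.13985, (2023).

\bibitem{Kovalev} Kovalev, D., Salim, A., Richt\'arik, P., Optimal and practical algorithms for smooth and strongly convex decentralized optimization, Advances in Neural Information Processing Systems, 33, (2020).

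\bibitem{Liu} Liu, H., Zhang, J., So, A. M.-C., Ling, Q., A communication-efficient decentralized Newton's method with provably faster convergence, arXiv:2210.00184, (2022).

\bibitem{ESOM} Mokhtari, A., Shi, W., Ling, Q., Ribeiro, A., A decentralized second-order method with exact linear convergence rate for consensus optimization, IEEE Transactions on Signal and Information Processing over Networks, 2(4), (2016), pp. 507--522.

\bibitem{DQM} Mokhtari, A., Shi, W., Ling, Q., Ribeiro, A., DQM: Decentralized quadratically approximated alternating direction method of multipliers, IEEE Transactions on Signal Processing, 64(19), (2016), pp. 5158--5173.

\bibitem{DIGing} Nedi\'c, A., Olshevsky, A., Shi, W., Achieving geometric convergence for distributed optimization over time-varying graphs, SIAM Journal on Optimization, 27(4), (2017), pp. 2597--2633.

\bibitem{Rock} Rockafellar, R. T., Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Mathematics of Operations Research, 1(2), (1976), pp. 97--116.

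\bibitem{Saad} Saad, Y., Iterative Methods for Sparse Linear Systems, 2nd edition, SIAM, 2003.

\bibitem{Scaman} Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., Massouli\'e, L., Optimal algorithms for smooth and strongly convex distributed optimization in networks, International Conference on Machine Learning, (2017).

\bibitem{DPDM} Wang, L., Wu, H., Zhang, H., A decentralized primal-dual method with quasi-Newton tracking, arXiv:2304.01614, (2023).

\bibitem{NT} Zhang, J., Ling, Q., So, A. M.-C., A Newton tracking algorithm with exact linear convergence rate for decentralized consensus optimization, IEEE Transactions on Signal and Information Processing over Networks, 7, (2021), pp. 346--358.

\bibitem{DripALM} Zhu, J., Wang, H., Liang, L., Yang, L., D-ripALM: A tuning-friendly decentralized relative-type inexact proximal augmented Lagrangian method, arXiv:2602.06398, (2026).

\end{thebibliography}
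\end{document}
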